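# The Price of a Single Matrix Sign: Sharp Bounds for Manifold-Constrained Muon on Square Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop optimizers such as MACRO project the gradient onto the tangent space of a weight constraint and take its matrix sign. We determine how far the resulting direction can fall short of spectral steepest descent on the manifold, and how much of the loss can be repaired. For $d\times d$ weights, we allow any linear removal of the normal component before the exact sign, followed by an arbitrary function of the sign and the weights.

With MACRO's Euclidean projection, the optimal worst-case approximation ratio is $\Theta(\sqrt d)$ on both the Frobenius sphere and the oblique manifold. With the best linear replacement for that projection, it is $\Theta(1)$ on the Frobenius sphere but $\Theta(d^{1/4})$ on the oblique manifold. We also find the sharp dependence on the stable rank of the weights.

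For spectrally smooth losses, exact gradients and sufficiently small steps, the same factors multiply the rate $\sqrt{L\Delta/T}$. This last result covers continuous rules that either use only the current sign or run for at most $d$ steps.

## 1 Introduction

Muon [1] moves a weight matrix along the matrix sign of its momentum, which is the steepest direction in the spectral norm. Under a manifold constraint, the steepest direction must also be tangent, and double-loop methods find it with an inner solver [2, 3]. MCSD [4] and MACRO [5] avoid the solver by taking the sign of the projected gradient and retracting.

An, Li, Goldfarb and Ma [5] use this template to compare the Frobenius sphere, the spectral sphere and the oblique manifolds. They see no loss from dropping the inner solver, and they report similar norm dynamics under the Frobenius and oblique constraints. Their convergence theorem suppresses all dependence on the dimension.

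That dependence matters, because unconstrained Muon has a dimension-free deterministic rate under spectral smoothness [6]. One might hope to keep this property on a manifold by choosing a better projection, or by processing the sign further. This leads to our question:

> *How close to spectral steepest descent can an optimizer come if it sees the gradient only through one matrix sign?*

The answer depends on the constraint and on $\kappa(W)=d\|W\|_2^2/\|W\|_F^2\in[1,d]$, the statistic used in [5] to control activations. All our results concern square matrices and the exact sign.

1. **Euclidean Projection Effect (Section 4.1).** After MACRO's projection, every rule loses a factor of order $\sqrt\kappa$ in the worst case, on both the Frobenius sphere and the oblique manifold. Further rounds of projection and orthogonalization cannot recover it. On the Frobenius sphere we compute the optimal ratio at every point, up to an additive 2.

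2. **Constraint Geometry Effect (Section 4.2).** Another linear projection lowers the ratio to at most 3 on the Frobenius sphere. On the oblique manifold we construct weights at which every linear projection, followed by any function of the sign, loses a factor of order $\min\{\sqrt\kappa,d^{1/4}\}$. A projection defined by a cubic matrix equation attains the exponent $1/4$.

3. **Convergence Results (Section 5).** For the continuous methods of Assumption 2, with exact gradients and small steps, these factors appear in the convergence rate. In particular, MACRO's bound must carry a factor of order $\sqrt d$ even under spectral smoothness.

Appendix A discusses earlier work and the origin of the techniques.

## 2 Notation and Preliminaries

**Notation.** Matrices are real and $d\times d$, with $d\ge3$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Adjoints refer to $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The columns of $W$ are $w_j$, and likewise for other matrices. If $Z=U\Sigma V^\top$ is a compact SVD, then $\operatorname{msign}(Z)=UV^\top$. We set $\operatorname{msign}(0)=0$.

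**Manifold Constraints.** Tangent spaces do not depend on the radius, so we fix it to one. The manifolds $\mathcal M$ and their normal spaces $N_W$ are:

- **Frobenius sphere:** $\|W\|_F=1$, with $N_W=\mathbb RW$.
- **Spectral sphere:** $\sigma_1(W)=1>\sigma_2(W)$, with $N_W=\mathbb Ru_1v_1^\top$ for the top singular pair. We consider only this smooth part.
- **Oblique manifold:** $\|w_j\|_2=1$ for all $j$, with $N_W=\{W\operatorname{diag}(c):c\in\mathbb R^d\}$. Here $\kappa(W)=\|W\|_2^2$. Transposition gives the row version.

Let $\operatorname{proj}_W$ be the orthogonal projection onto $T_W=N_W^\perp$. The largest first-order gain of a tangent step of unit spectral norm is

$$\|G\|_W:=\max\{\langle G,X\rangle: X\in T_W,\ \|X\|_2\le1\}.\tag{1}$$

Double-loop methods solve (1). Since $\|G\|_W\le\|\operatorname{proj}_WG\|_*$, a lower bound on $\|\nabla\mathcal L(W)\|_W$ is also a lower bound on the stationarity measure of [5].

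## 3 Single-Sign Rules and Their Approximation Ratio

### 3.1 Linear Corrections

**Definition 1.** A *correction* at $W$ is a linear map $A$ on matrices with $A^2=A$ and $\ker A=N_W$. Its *ratio* $\Lambda(W,A)$ is the infimum of all $C>0$ for which some map $\Psi$, with values in $\{X\in T_W:\|X\|_2\le1\}$, satisfies

$$\big\langle G,\Psi(\operatorname{msign}(AG))\big\rangle\ge\|G\|_W/C\qquad\text{for all }G.$$

We write $\Lambda_\star(W)=\inf_A\Lambda(W,A)$. Clearly $\Lambda_\star(W)\ge1$.

Both $A$ and $\Psi$ may depend arbitrarily on $W$, and $\Psi$ need not be continuous or efficiently computable. The definition includes the following rules.

- **MACRO and MCSD.** Here $A=\operatorname{proj}_W$. To first order, the retracted step is a multiple of the projected sign.
- **Repeated orthogonalization.** Any number of further signs, tangent projections and row normalizations of the first sign can be absorbed into $\Psi$.
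- **Other weight normalizations.** Let $\mathcal R$ be a smooth map from a neighborhood of $\mathcal M$ to $\mathcal M$ that fixes $\mathcal M$. The gradient of $\mathcal L\circ\mathcal R$ at $W\in\mathcal M$ is $A\nabla\mathcal L(W)$, where $A=D\mathcal R(W)^*$ is a correction.

Rules that consult the gradient again after taking the sign, as double-loop solvers do, lie outside the definition.

### 3.2 Sharp Worst-Case Ratios

**Theorem 1.** *Let $3\le\bar\kappa\le d$. Up to absolute constant factors, the suprema of the ratios over $\{W\in\mathcal M:\kappa(W)<\bar\kappa\}$ are:*

| Manifold | Euclidean projection, $\Lambda(W,\operatorname{proj}_W)$ | Best correction, $\Lambda_\star(W)$ |
|---|---|---|
| Spectral sphere (smooth part) | $1$ | $1$ |
| Frobenius sphere | $\sqrt{\bar\kappa}$ | $1$ |
| Oblique manifold | $\sqrt{\bar\kappa}$ | $\min\{\sqrt{\bar\kappa},\,d^{1/4}\}$ |

Section 4 gives the constructions, and Appendix C.4 assembles the proof.

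For comparison, the Riemannian gradient divided by its Frobenius norm already gains at least $\|G\|_W/\sqrt d$. On the last two manifolds, orthogonalizing after the Euclidean projection therefore improves this worst-case guarantee by at most a constant factor.

## 4 Effects of the Correction and the Constraint

### 4.1 Euclidean Projection Effect: Interplay with the Weight Spectrum

A correction can turn a gradient of small nuclear norm into a matrix with many large singular values. The sign of such a matrix is unchanged by a large family of perturbations. A gradient much stronger than the original one can then be hidden in that family.

**Definition 2.** A matrix $G_0$ is an *$s$-witness* for a correction $A$ if, for some integer $K\ge5\sqrt d$,

$$\sigma_K(AG_0)>1\qquad\text{and}\qquad\|G_0\|_*<K/s.$$

**Lemma 1 (Hidden gradient).** *Let $G_0$ be an $s$-witness for a correction $A$ at $W$, and let $\mathcal D$ be a space of matrices of dimension at most $d$. There is $E\in T_W\cap\mathcal D^\perp$ with $\|E\|_2\le1$ and $\|E\|_*\le K$ such that $G=G_0+E$ satisfies*

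$$\operatorname{msign}(AG)=\operatorname{msign}(AG_0),\qquad \langle G,E\rangle\ge K/2.$$

*Consequently $\Lambda(W,A)\ge s/2$.*

**Proposition 1 (Witnesses for the Euclidean projection).** *Let $d\ge400$ and $3\le\bar\kappa\le d$. The Frobenius sphere and the oblique manifold each contain a point $W$ with $\kappa(W)<\bar\kappa$ at which $\operatorname{proj}_W$ has a $(\sqrt{\bar\kappa}/3)$-witness.*

On the Frobenius sphere the loss can be read off from the singular values of any given weight matrix.

**Proposition 2 (Pointwise ratio).** *Put $\chi(W)=\|W\|_2\|W\|_*/\|W\|_F^2$. At every point of the Frobenius sphere,*

$$\chi(W)-2\le\Lambda(W,\operatorname{proj}_W)\le\chi(W)+1.$$

*The supremum of the ratio over this sphere is $\tfrac12\sqrt d+O(1)$.*

For example, the power-law spectrum $\sigma_i\propto i^{-1/2}$ has ratio $(2+o(1))\sqrt d/\ln d$.

> **Key Takeaway:** Bounded $\kappa$, as observed in [5], keeps the Euclidean rule within a constant of steepest descent. When $\kappa$ grows, the first sign can discard information that no later processing restores.

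### 4.2 Constraint Geometry Effect: Interplay with the Choice of Projection

Let $\lambda(A)=\max_{\|X\|_2\le1}\|A^*X\|_2$. The range of $A^*$ is $T_W$, and $G-AG\in N_W$. Hence

$$\langle G,A^*\operatorname{msign}(AG)\rangle=\|AG\|_*\ge\|G\|_W,\qquad\text{so}\qquad\Lambda(W,A)\le\lambda(A).\tag{2}$$

Upper bounds thus follow from corrections with small $\lambda(A)$.

**Proposition 3 (Improved corrections).**

*(i) The Frobenius sphere has a correction $A_W$, continuous in $W$, with $\lambda(A_W)\le3$.*

*(ii) At every point of the oblique manifold, the equation*

$$S^3=I+\sum_{j=1}^d\frac{w_jw_j^\top}{w_j^\top S^{-1}w_j}\tag{3}$$

*has a unique positive definite solution. The columnwise map*

$$A_W:\ g_j\mapsto g_j-\frac{w_j^\top S^{-1}g_j}{w_j^\top S^{-1}w_j}\,w_j\tag{4}$$

*is a correction, continuous in $W$, with $\lambda(A_W)\le1+(2d)^{1/4}$.*

The exponent in (ii) cannot be lowered, even by corrections that mix different columns.

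**Proposition 4 (Weights that defeat every correction).** *Let $d\ge3600$ and $3\le\bar\kappa\le d$. The oblique manifold contains a point $W$ with $\kappa(W)<\bar\kappa$ at which every correction has an $s$-witness with*

$$s=\tfrac1{44}\min\{\sqrt{\bar\kappa},d^{1/4}\}.$$

The weights are built from the incidence matrix of disjoint cliques. For a column $(e_a-e_b)/\sqrt2$, the gradient columns $e_a$ and $e_b$ agree on the tangent space. A linear correction must decide in advance how to split such a gradient between rows $a$ and $b$, and this decision orients the edge. Some vertex has many outgoing edges. The correction spreads a rank-one gradient in that row over many rows, which produces a witness.

> **Key Takeaway:** The Frobenius and oblique constraints have the same worst-case order under MACRO's projection. A better linear projection removes the dimension dependence only for the Frobenius constraint.

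## 5 Convergence Results

In this section $\mathcal M$ is the Frobenius sphere or the oblique manifold, and $\mathcal P_{\mathcal M}$ normalizes the matrix or its columns.

**Assumption 1.** The loss $\mathcal L:\mathbb R^{d\times d}\to\mathbb R$ satisfies $\|\nabla\mathcal L(X)-\nabla\mathcal L(Y)\|_*\le L\|X-Y\|_2$ and $\mathcal L(W_0)-\inf\mathcal L\le\Delta$. Gradients are exact.

Such losses also satisfy the assumptions of [5]. Put $h=\sqrt{\Delta/L}$.

**Algorithm 1 (Single-sign method).** Fix $\beta\in[0,1)$ and set $M_{-1}=0$. For $t=0,\dots,T-1$:

1. $M_t=\beta M_{t-1}+(1-\beta)\nabla\mathcal L(W_t)$.
2. $O_t=\operatorname{msign}(A_{W_t}M_t)$.
3. $W_{t+1}=\mathcal P_{\mathcal M}\big(W_t-h\,\Psi_t(W_0,O_0,\dots,W_t,O_t)\big)$.

**Assumption 2.** The corrections $A_W$ and the matrix-valued maps $\Psi_t$ are continuous and do not depend on $L$ or $\Delta$. They may depend on $d$ and $T$. Either $T\le d$, or $\Psi_t=\eta_t\Psi(W_t,O_t)$ for one map $\Psi$ and fixed scalars $\eta_t$.

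The values of $\Psi_t$ need not be tangent or of unit norm. MACRO, with learning rate proportional to $\sqrt{\Delta/(LT^{3/2})}$ as in [5], satisfies Assumption 2 for every $T$. This remains true if its learning rate is multiplied by any fixed schedule.

**Theorem 2.**

*(i) Let $d\ge3600$ and $3\le\bar\kappa\le d$. For the Euclidean projection on either manifold, put $s=\sqrt{\bar\kappa}/3$. For any other continuous correction on the oblique manifold, put $s=\min\{\sqrt{\bar\kappa},d^{1/4}\}/44$.*

*There is $W_0$ with $\kappa(W_0)<\bar\kappa$, depending only on $\bar\kappa$ and the correction, with the following property. Fix $T\ge s^2$ and any method that uses this correction and satisfies Assumption 2. Whenever $\Delta/L$ is sufficiently small, some loss satisfying Assumption 1 gives*

$$\min_{t<T}\|\nabla\mathcal L(W_t)\|_{W_t}\ge\frac s6\sqrt{\frac{L\Delta}T}.$$

*(ii) Fix a continuous correction, $W_0$ and $T$, and put $\lambda=\lambda(A_{W_0})$. Take $\beta=0$ and $\Psi_t=A_{W_t}^*O_t/(\lambda\sqrt T)$. Whenever $\Delta/L$ is sufficiently small, every loss satisfying Assumption 1 gives*

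$$\min_{t<T}\|\nabla\mathcal L(W_t)\|_{W_t}\le2\lambda\sqrt{\frac{L\Delta}T}.$$

*The double-loop method that steps by $h/\sqrt T$ times a maximizer of (1) obeys the same bound with $\lambda=1$.*

The threshold for $\Delta/L$ may depend on $d$, $T$, $W_0$ and the method. In this regime, the best worst-case coefficient of $\sqrt{L\Delta/T}$ on the oblique manifold is $\Theta(\sqrt d)$ with the Euclidean projection and $\Theta(d^{1/4})$ with the best correction. It is $O(1)$ with an exact inner solver.

## 6 Conclusions

We have determined, up to constants, how well one matrix sign of a linearly corrected gradient can approximate spectral steepest descent under each constraint studied in [5], for square weights. On the oblique manifold, MACRO's projection has the optimal worst-case order up to $\kappa\approx\sqrt d$. Beyond that point it can be improved, but only to $d^{1/4}$.

These are worst-case statements and do not conflict with the experiments in [5]. The constant in Proposition 4 is not optimized, so its content is asymptotic. Proposition 2 is informative at practical widths. We do not determine the dimension dependence of the stochastic term, or the convergence rate for large steps.

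## Appendix A Related Works

**Single-loop manifold optimizers.** Yang and Lai [4] prove convergence of the project-then-sign step and identify it as steepest descent in a quotient norm. AngularMuown [7] uses a step of this type on the oblique manifold. For fixed-rank matrices, LoRA-TSD [8] alternates signs and projections, and bounds the ratio of the first round by its measured tangent violation. Inequality (2) is the argument of [4, 8] applied to a general correction. Closed-form steps exist on the Stiefel manifold [9] and, for modified tangent norms, on several other manifolds [10]. We know of no earlier lower bound over all corrections or over all functions of the sign.

**Lower bounds for Muon variants.** The closest lower bound is that of Zhang and Lin [11]. They show that NorMuon and several related row-normalized rules lose a dimension factor on unconstrained problems. Step 3 of Appendix C.5 adapts their device of keeping the gradient constant at all iterates. Their obstruction comes from particular normalizations of the update. Ours comes from distinct gradients having the same sign, so it applies to every later operation.

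**Projection constants and matrix scaling.** The infimum of $\lambda(A)$ is the relative projection constant of $T_W$ in the spectral norm. The classical bound in codimension $c$ is $1+\sqrt c$ [12]. Proposition 3(i) is a continuous version of its hyperplane case, while on the oblique manifold it gives only $1+\sqrt d$. The clique example is related to the poor complementation of the intersection of the row and column operator spaces in their direct sum [13]. Lemma 1 uses the Barvinok–Pataki extreme-point count [14]. Equation (3) modifies Tyler's equation [15], and its contraction argument follows the one for Lewis weights [16].

## Appendix B Algorithm Supplementary Materials

### B.1 Euclidean Projections

Let $\|X\|_2\le1$. On the spectral sphere, the Frobenius sphere and the oblique manifold, $X-\operatorname{proj}_WX$ equals, respectively,

$$(u_1^\top Xv_1)u_1v_1^\top,\qquad \frac{\langle W,X\rangle}{\|W\|_F^2}W,\qquad W\operatorname{diag}(w_j^\top x_j).$$

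Since $\|W\|_*\le\sqrt d\|W\|_F$, the corresponding bounds on $\lambda(\operatorname{proj}_W)$ are

$$2,\qquad 1+\chi(W)\le1+\sqrt{\kappa(W)},\qquad 1+\sqrt{\kappa(W)}.\tag{5}$$

### B.2 Proof of Proposition 3

**Frobenius sphere.** Put $\mu=1/(2d)$ and $Q=W(W^\top W+\mu^2I)^{-1/2}$. Then $\|Q\|_2\le1$. Using $\|W\|_*\ge1$, we get

$$\langle W,Q\rangle=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\mu^2}}\ge\sum_i(\sigma_i-\mu)\ge\tfrac12\|W\|_*.$$

The map $A_WG=G-\frac{\langle G,Q\rangle}{\langle W,Q\rangle}W$ is a continuous correction. Its adjoint is $X\mapsto X-\frac{\langle W,X\rangle}{\langle W,Q\rangle}Q$, so $\lambda(A_W)\le3$.

**Oblique manifold: the fixed point.** Positive definite matrices form a complete space under the Thompson metric

$$\delta(S,S')=\min\{a\ge0:e^{-a}S'\preceq S\preceq e^aS'\}.$$

Let $B_W(S)$ be the right side of (3), and let $F_W(S)=B_W(S)^{1/3}$. If $\delta(S,S')=a$, then each denominator in (3) changes by a factor in $[e^{-a},e^a]$. Hence $\delta(B_W(S),B_W(S'))\le a$.

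The cube root is operator monotone, so $F_W$ is a contraction with factor $1/3$. It has a unique fixed point $S_W$. The estimate

$$\delta(S_W,S_{W'})\le\tfrac32\,\delta\big(F_W(S_W),F_{W'}(S_W)\big)$$

shows that $S_W$ is continuous in $W$.

**Oblique manifold: the norm bound.** Write $S=S_W$, and let $Y$ have columns $y_j=S^{-1}w_j/(w_j^\top S^{-1}w_j)^{1/2}$. Equation (3) gives $S\succeq I$ and

$$y_j^\top Sy_j=1,\qquad YY^\top=S-S^{-2}\preceq S,\qquad \operatorname{tr}S^2=\operatorname{tr}S^{-1}+d\le2d.\tag{6}$$

The map (4) is $g_j\mapsto g_j-(y_j^\top g_j)Sy_j$. It is idempotent with kernel $N_W$, and

$$A_W^*X=X-Y\operatorname{diag}(\tau),\qquad \tau_j=y_j^\top Sx_j.$$

Let $\|X\|_2\le1$. Cauchy–Schwarz gives $\tau_j^2\le x_j^\top Sx_j$, so

$$\sum_j\tau_j^4\le\|X^\top SX\|_F^2\le\operatorname{tr}S^2\le2d.$$

By (6), $\sum_i(y_i^\top y_j)^2=y_j^\top YY^\top y_j\le1$ for every $j$. Using $\tau_i^2\tau_j^2\le(\tau_i^4+\tau_j^4)/2$, we obtain

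$$\|Y\operatorname{diag}(\tau)\|_2^4\le\|\operatorname{diag}(\tau)Y^\top Y\operatorname{diag}(\tau)\|_F^2=\sum_{i,j}\tau_i^2\tau_j^2(y_i^\top y_j)^2\le\sum_j\tau_j^4\le2d.$$

Thus $\lambda(A_W)\le1+(2d)^{1/4}$. ∎

## Appendix C Theoretical Supplementary Materials

### C.1 Proof of Lemma 1

Take a compact SVD $AG_0=U\Sigma V^\top$, and let $U_K,V_K$ be the first $K$ columns of $U,V$. For a symmetric $K\times K$ matrix $H$, put $E(H)=U_KHV_K^\top$. Impose the conditions

$$AE(H)=E(H),\qquad E(H)\in T_W,\qquad E(H)\perp\mathcal D.\tag{7}$$

We always have $AE-E\in N_W$, and $\dim N_W\le d$. So (7) consists of at most $3d$ homogeneous linear equations.

The solutions with $\|H\|_2\le1$ form a nonempty compact convex set. Let $H$ be an extreme point, and suppose that exactly $q$ of its eigenvalues lie in $(-1,1)$. The symmetric matrices supported on the span of the corresponding eigenvectors form a space of dimension $q(q+1)/2$.

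If this dimension exceeded $3d$, the space would contain a nonzero solution $Z$ of (7). Then $H\pm aZ$ would be feasible for small $a>0$, contradicting extremality. Therefore $q\le\sqrt{6d}\le K/2$.

The matrix $E=E(H)$ now satisfies $\|E\|_2\le1$, $\|E\|_*\le K$ and $\|E\|_F^2\ge K-q\ge K/2$. Replace $H$ by $-H$ if necessary, so that $\langle G_0,E\rangle\ge0$. Then $\langle G,E\rangle\ge K/2$. Moreover,

$$AG=U\big(\Sigma+\operatorname{diag}(H,0)\big)V^\top.$$

The middle factor is symmetric positive definite because $\sigma_K(AG_0)>1$. Hence $\operatorname{msign}(AG)=UV^\top$.

For the last claim, fix $\Psi$ as in Definition 1. Put $D=\Psi(UV^\top)$ and $\mathcal D=\mathbb RD$. The rule returns $D$ on the resulting gradient $G$, and

$$\langle G,D\rangle=\langle G_0,D\rangle<K/s,\qquad \|G\|_W\ge\langle G,E\rangle\ge K/2.$$

So every admissible $C$ is at least $s/2$. ∎

### C.2 Proofs of Propositions 1 and 4

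In each construction, $\theta>1$ is chosen sufficiently close to one.

**A spike on the Frobenius sphere.** Let $a=\sqrt{\bar\kappa}$, $V=\operatorname{diag}(a,1,\dots,1)$ and $W=V/\|V\|_F$. Then $\kappa(W)=da^2/(a^2+d-1)<\bar\kappa$. Put

$$G_0=-\theta\,\frac{a^2+d-1}{a}\,e_1e_1^\top.$$

The matrix $\operatorname{proj}_WG_0=G_0+\theta V$ is diagonal, and $K=d-1\ge5\sqrt d$ of its diagonal entries equal $\theta$. Also

$$\frac K{\|G_0\|_*}\ge\frac{a(d-1)}{\theta(2d-1)}>\frac a3.$$

This proves the Frobenius case of Proposition 1.

**Graph weights.** Consider a simple graph with vertices in $\{1,\dots,d\}$ and edges numbered $1,\dots,n$, where $n\le d$. For edge $j=\{a,b\}$, set $w_j=\pm(e_a-e_b)/\sqrt2$, with either sign. For $j>n$, set $w_j=e_j$. This defines a point $W$ of the oblique manifold.

The edge columns contribute half the graph Laplacian to $WW^\top$, and the other columns contribute at most $I$. If every component has at most $m$ vertices, the Laplacian is at most $mI$. Therefore

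$$\kappa(W)\le m/2+1.\tag{8}$$

**Stars.** Let $k=\lfloor\bar\kappa\rfloor-1\ge\bar\kappa/2$, and take $r=\lfloor d/(k+1)\rfloor$ disjoint stars with $k$ leaves each. By (8), $\kappa(W)<\bar\kappa$. The number of edges is $K=rk\ge d/4\ge5\sqrt d$.

Let $a_j$ and $b_j$ be the center and the leaf of edge $j$. Put $G_0=2\theta\sum_{j\le K}e_{a_j}e_j^\top$. This is a sum of $r$ rank-one matrices of norm $2\theta\sqrt k$, so $\|G_0\|_*\le2\theta r\sqrt k$.

For $j\le K$, column $j$ of $\operatorname{proj}_WG_0$ is $\theta(e_{a_j}+e_{b_j})$. The submatrix indexed by leaves and edges is thus $\theta I_K$, which gives $\sigma_K(\operatorname{proj}_WG_0)>1$. Finally,

$$\frac K{\|G_0\|_*}\ge\frac{\sqrt k}{2\theta}>\frac{\sqrt{\bar\kappa}}3.$$

This completes the proof of Proposition 1. ∎

**Cliques.** For Proposition 4, set

$$k=\Big\lfloor\min\Big\{\frac{\bar\kappa}3,\frac{\sqrt d}{60}\Big\}\Big\rfloor\ge1,\qquad r=\Big\lfloor\frac d{k(2k+1)}\Big\rfloor.$$

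Take $r$ disjoint cliques on $2k+1$ vertices each. This graph has at most $d$ edges and at most $d$ vertices. By (8), $\kappa(W)\le k+3/2<\bar\kappa$. Since $2k+1\le\sqrt d/20$,

$$\frac{rk}2\ge\frac d{4(2k+1)}\ge5\sqrt d.\tag{9}$$

*Orienting the edges.* Let $A$ be any correction at $W$. For an edge $j=\{a,b\}$, the matrix $(e_a-e_b)e_j^\top$ is normal, so we may define

$$B_j:=A(e_ae_j^\top)=A(e_be_j^\top).$$

The matrix $B_j-e_ae_j^\top$ is also normal, so $(B_j)_{aj}+(B_j)_{bj}=1$. Name the two endpoints $a_j$ (tail) and $b_j$ (head) so that $(B_j)_{b_jj}\ge1/2$.

A clique has $k(2k+1)$ edges, so one of its vertices is the tail of at least $k$ edges. In each clique choose one such vertex and $k$ of these edges. Let $J$ be the set of $rk$ chosen edges. Their heads are distinct, and none of these heads is the tail of an edge in $J$.

*Choosing the gradient.* For independent uniform signs $\xi_j$, put

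$$G_0=2\theta\sum_{j\in J}\xi_j\,e_{a_j}e_j^\top.$$

As for stars, $\|G_0\|_*\le2\theta r\sqrt k$.

Since $AG_0-G_0$ is normal, column $j\in J$ of $AG_0$ is supported on $\{a_j,b_j\}$. The submatrix with rows $(b_j)_{j\in J}$ and columns $J$ is therefore diagonal, with entries

$$z_j=2\theta\sum_{i\in J}\xi_i(B_i)_{b_jj}.$$

Flipping $\xi_j$ changes $z_j$ by at least $2\theta$, so $\Pr(|z_j|\ge\theta)\ge1/2$. For some choice of signs, the number $K$ of indices with $|z_j|\ge\theta$ is at least $rk/2$.

For this choice $\sigma_K(AG_0)>1$, and $K\ge5\sqrt d$ by (9). Since $k\ge\min\{\bar\kappa,\sqrt d\}/120$ and $4\sqrt{120}<44$,

$$\frac K{\|G_0\|_*}\ge\frac{\sqrt k}{4\theta}>\frac{\min\{\sqrt{\bar\kappa},d^{1/4}\}}{44}.\qquad∎$$

### C.3 Proof of Proposition 2

The upper bound follows from (2) and (5).

For the lower bound, take a compact SVD $W=\sum_{i\le\rho}\sigma_iu_iv_i^\top$, and recall that $\|W\|_F=1$. Put $G_0=-u_1v_1^\top/\sigma_1$, so that $\operatorname{proj}_WG_0=G_0+W$. For even $i$ with $2\le i<\rho$, let $X_i=u_iv_{i+1}^\top+u_{i+1}v_i^\top$. Fix $c\in(0,1)$ and define

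$$X=\sum_iX_i,\qquad E=c\sum_i\sigma_{i+1}X_i.$$

Both matrices are tangent, $\|X\|_2\le1$, and $\langle G_0,X\rangle=0$.

In the singular bases of $W$, adding $\pm E$ to $G_0+W$ changes only disjoint $2\times2$ diagonal blocks, and these stay symmetric positive definite. Hence the two gradients $G_0\pm E$ have the same sign after projection. They also satisfy

$$\|G_0\pm E\|_W\ge\langle G_0\pm E,\pm X\rangle=2c(\sigma_3+\sigma_5+\cdots)\ge c(\|W\|_*-2\sigma_1).$$

Any rule returns the same direction $D$ on both gradients. One of its two gains is at most their average, which is $\langle G_0,D\rangle\le1/\sigma_1$. Letting $c\to1$ gives

$$\Lambda(W,\operatorname{proj}_W)\ge\sigma_1\|W\|_*-2\sigma_1^2\ge\chi(W)-2.$$

Finally, $\chi(W)$ is the quadratic form of $(e_1\mathbf 1^\top+\mathbf 1e_1^\top)/2$ at the unit vector of singular values. The top eigenvalue of this matrix is $(1+\sqrt d)/2$. Its eigenvector $\sqrt d\,e_1+\mathbf 1$ is positive and nonincreasing, so this value is attained. ∎

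### C.4 Proof of Theorem 1

The upper bounds follow from (2), (5) and Proposition 3. For the last entry of the table, use the better of the Euclidean projection and (4).

For $d\ge3600$, Lemma 1 and Proposition 1 give the lower bound $\sqrt{\bar\kappa}/6$ in both nonconstant Euclidean entries. Lemma 1 and Proposition 4 give $\min\{\sqrt{\bar\kappa},d^{1/4}\}/88$ in the last entry. The constant entries, and all entries with $d<3600$, follow from $\Lambda_\star\ge1$. ∎

### C.5 Proof of Theorem 2

All limits are taken as $h\to0$ with $d$, $T$ and the method fixed. Near $\mathcal M$, the map $\mathcal P_{\mathcal M}$ is smooth, and its derivative at $W\in\mathcal M$ is $\operatorname{proj}_W$.

**Part (i), Step 1: a starting point at which the sign is continuous.** Consider the pairs $(W,Z)$ such that $W\in\mathcal M$, $\kappa(W)<\bar\kappa$, and $Z$ is an $s$-witness for $A_W$. This set is open, and it is nonempty by Proposition 1 or 4. Choose a pair $(W_0,G_0)$ in it that maximizes $\operatorname{rank}(A_WZ)$. Call this rank $\rho$, and let $K$ be the integer of the witness.

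For $W$ near $W_0$, all minors of order $\rho+1$ of $A_WZ$ vanish for $Z$ near $G_0$. They are polynomials in $Z$, so they vanish for every $Z$.

Put $O=\operatorname{msign}(A_{W_0}G_0)$ and $D_t=\Psi_t(W_0,O,\dots,W_0,O)$. By Assumption 2, the span $\mathcal D$ of $D_0,\dots,D_{T-1}$ has dimension at most $d$. Let $E$ and $G=G_0+E$ be given by Lemma 1.

The matrix $A_{W_0}G$ has sign $O$, so it has rank $\rho$. By lower semicontinuity of rank, $A_WG$ has rank exactly $\rho$ for all $W$ near $W_0$. The sign is continuous on matrices of fixed rank. Therefore $\operatorname{msign}(A_WG)\to O$ as $W\to W_0$.

**Step 2: the trajectory.** Run Algorithm 1 with every gradient replaced by $G$. Each $M_t$ is a positive multiple of $G$, so $O_t=\operatorname{msign}(A_{W_t}G)$. Any positive multiple of $G$ gives the same iterates. By Step 1 and induction on $t$,

$$W_t=W_0-h\sum_{i<t}\operatorname{proj}_{W_0}D_i+o(h).$$

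Since $E$ is tangent at $W_0$ and orthogonal to $\mathcal D$, it follows that $\langle E,W_t-W_0\rangle=o(h)$.

**Step 3: a loss that produces this trajectory.** Let $\varepsilon=s\sqrt{L\Delta/(8T)}$, and define

$$u(W)=\tfrac sK\langle G_0,W-W_0\rangle,\qquad v(W)=\tfrac1K\langle E,W-W_0\rangle.$$

Both affine functions have gradients of nuclear norm at most one. Set $\mathcal L(W)=\phi(u(W))+\psi(v(W))$, where $\phi(0)=\psi(0)=0$ and

$$\phi'(x)=\Big(\frac\varepsilon s-\frac L2\min_{t<T}|x-u(W_t)|\Big)_+,\qquad \psi'(x)=\Big(\varepsilon-\frac L2\min_{t<T}|x-v(W_t)|\Big)_+.$$

Each derivative is $(L/2)$-Lipschitz, so $\mathcal L$ has the smoothness required by Assumption 1. Moreover, $\nabla\mathcal L(W_t)=\varepsilon G/K$ for all $t<T$. By induction, Algorithm 1 applied to $\mathcal L$ produces exactly the iterates of Step 2.

**Step 4: the initial gap.** The function $\phi'$ is a maximum of $T$ triangular bumps, each of area $2\varepsilon^2/(s^2L)$. The function $\psi'$ lies under one trapezoid of height $\varepsilon$, side slopes $\pm L/2$, and top width $2\max_t|v(W_t)|=o(h)$. Hence

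$$\sup\mathcal L-\inf\mathcal L\le\frac{2T\varepsilon^2}{s^2L}+\frac{2\varepsilon^2}L+\varepsilon\,o(h)\le\frac\Delta4+\frac\Delta4+o(1)\,\Delta.$$

Here we used $T\ge s^2$ and $\varepsilon\le\sqrt{L\Delta}=\Delta/h$. So Assumption 1 holds for small $h$.

**Step 5: stationarity.** The tangent matrices $\operatorname{proj}_{W_t}E$ converge to $E$. Using them in (1) gives $\|G\|_{W_t}\ge K/2-o(1)$. Therefore, for every $t<T$ and small $h$,

$$\|\nabla\mathcal L(W_t)\|_{W_t}\ge\big(\tfrac12-o(1)\big)\varepsilon\ge\frac s6\sqrt{\frac{L\Delta}T},$$

because $2\sqrt8<6$.

**Part (ii).** The error terms below are uniform over the loss. The directions $\Psi_t$ are tangent and uniformly bounded. Thus $W_t=W_0+O(h)$, and continuity of the correction gives

$$W_{t+1}-W_t=-h\Psi_t+O(h^2),\qquad \|\Psi_t\|_2\le(1+o(1))/\sqrt T.$$

Assumption 1 implies $\|\nabla\mathcal L(W_0)\|_*\le\sqrt{2L\Delta}$, so $\|\nabla\mathcal L(W_t)\|_*=O(Lh)$. The descent inequality, (2) and $Lh^2=\Delta$ now yield

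$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac h{\lambda\sqrt T}\|\nabla\mathcal L(W_t)\|_{W_t}+\frac{\Delta}{2T}+o(1)\,\Delta.$$

Summing over $t<T$ gives

$$\frac{h\sqrt T}\lambda\min_{t<T}\|\nabla\mathcal L(W_t)\|_{W_t}\le\Big(\frac32+o(1)\Big)\Delta,$$

which is the claimed bound for small $h$. A maximizer of (1) is tangent, has spectral norm at most one, and gains exactly $\|\nabla\mathcal L(W_t)\|_{W_t}$. The same computation therefore applies to the double-loop method with $\lambda=1$. ∎
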